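# Nested aggregation of experts with random inducing points: consistency and efficiency for every partition

Claude

*Autonomous unpublished manuscript*

**Abstract** Aggregation methods approximate Gaussian process regression by dividing the data among experts and combining their predictions. Nested Aggregation of Experts using Inducing Points (NAE-IP) is known to be consistent when a single expert holds enough data near the test point to be consistent by itself. In this paper, we remove this restriction by drawing inducing points at random. For any continuous covariance function, one additional random point per expert gives consistency for every partition, under a mild condition on the pooled inputs. For Matérn covariance functions, a bounded number of inducing points per expert brings the mean squared error within a factor $1+\varepsilon$ of that of exact regression, however many experts there are and however the data are divided. A bounded set of deterministic points can give the same guarantee if and only if the smoothness plus half the dimension is an integer.

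**Keywords** Gaussian process regression · Aggregation methods · Inducing points · Consistency · Asymptotic efficiency

## 1 Introduction

Gaussian process regression (GPR) (Rasmussen and Williams 2006) predicts an unknown function by conditioning a Gaussian prior on noisy observations. The exact computation, called full GPR, takes $\mathcal O(N^3)$ time for $N$ observations.

Among the many approximations (Liu et al. 2020), aggregation methods assign parts of the data to experts and merge their predictions. They include committee machines (Tresp 2000; Liu et al. 2018), optimally weighted experts (Chen and Tuo 2024), and nested pointwise aggregation of experts (NPAE) (Rullière et al. 2018). Nakai-Kasai and Tanaka (2022) extended NPAE to NAE-IP, in which each expert reports its posterior mean at several inducing points.

A basic requirement for such methods is *consistency*. Bachoc et al. (2017) proved it for NPAE without noise and asked whether it always persists with noise. The noisy results of Bachoc et al. (2021) for NPAE and of Nakai-Kasai and Tanaka (2022, Proposition 6) for NAE-IP bound the aggregated error by that of one expert. They therefore restrict the partition and do not measure the benefit of aggregation. Rates are known for other schemes that use random splits with a limited number of machines (Zhang et al. 2015; Lin et al. 2020; Hadji et al. 2022), spatial splits (Szabó et al. 2023), or nearest neighbours (Allison et al. 2026). These also prescribe how the data are allocated.

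In this paper, we leave the experts and the aggregation rule of NAE-IP unchanged, allow every partition, and choose only the inducing points. We obtain three results.

1. **Consistency.** Two inducing points per expert suffice for any continuous covariance function, provided that each neighbourhood of the test point contains many more than $\sqrt N$ inputs in total (Corollary 4). For Matérn functions, two points suffice whenever full GPR is consistent (Proposition 5).
2. **Efficiency.** For Matérn functions of any smoothness $\nu$ in any dimension $D$ and regularly spread inputs, a fixed stencil and $M$ random points per expert give at most $1+\varepsilon+C_\varepsilon/M$ times the error of full GPR (Proposition 9). Already $M=1$ attains the optimal rate $N^{-2\nu/(2\nu+D)}$.
3. **Deterministic points.** A bounded deterministic set achieves the factor $1+\varepsilon$ if $\nu+D/2$ is an integer. Otherwise, a set that attains the optimal rate for all such inputs and partitions must grow as a power of $N$ (Propositions 11 and 12).

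Tresp (2000) already observed that committees improve when queried at more points. Our proofs use Maurey's sampling argument (Pisier 1981), the worst-case interpretation of posterior variances (Kanagawa et al. 2018), local polynomial reproduction (Wendland 2005; DeVore and Ron 2010), and a form of the screening effect (Stein 2002), which we prove as needed.

We write $|\cdot|$ for the Euclidean norm, $\langle t\rangle=(1+|t|^2)^{1/2}$, $B_\rho(x)$ for an open ball, and $B_\rho=B_\rho(0)$. The reproducing kernel Hilbert space of the covariance function $k$ is $\mathcal H$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We put $k_x=k(\cdot,x)$. For a finite signed measure $\xi$, we put $k_\xi=\int k_t\,d\xi(t)$ and $\xi(g)=\int g\,d\xi=\langle g,k_\xi\rangle$. A hat denotes the Fourier transform, and $\lesssim$ denotes inequality up to a constant factor.

## 2 Gaussian process regression and nested aggregation

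### 2.1 Full GPR

Let $f$ be a centered Gaussian process on $\mathcal Q\subset\mathbb R^D$ with continuous covariance function $k$ and $\kappa=\sup_xk(x,x)<\infty$. We observe
$$z_j=f(x_j)+\epsilon_j,\qquad j=1,\dots,N,$$
where the $\epsilon_j\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$, and $\sigma>0$ is fixed. The inputs may depend on $N$. Full GPR predicts $f(x)$ by $\mathrm E[f(x)\mid z]$, with mean squared error $v_{\rm full}(x)$.

### 2.2 NAE-IP

Let $J_1,\dots,J_p$ be a partition of $\{1,\dots,N\}$. Expert $i$ has the posterior mean
$$m_i=\sum_{j\in J_i}c_jk_{x_j},\qquad (c_j)_{j\in J_i}=(K_{ii}+\sigma^2I)^{-1}(z_j)_{j\in J_i},\tag{1}$$
where $K_{ii}$ is the covariance matrix of its inputs. It reports $m_i(u)$ for $u$ in a finite set $\bar X_i$ of inducing points. Let $\mathcal S$ be the linear span of all the reported random variables, and let
$$d(U)=\min_{V\in\mathcal S}\big(\mathrm E(U-V)^2\big)^{1/2}.$$
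NAE-IP predicts $f(x)$ by its orthogonal projection onto $\mathcal S$. Its mean squared error, which is also its posterior variance, is $v_{\mathcal A}(x)=d(f(x))^2\ge v_{\rm full}(x)$. NPAE at a test point $x^*$ is the case $\bar X_i=\{x^*\}$.

The partition may depend arbitrarily on the inputs and the test point, but not on the outputs. Random inducing points are drawn after it has been fixed, independently of each other and of $(f,\epsilon)$. Expectation over these draws is denoted by $\mathrm E_\pi$.

### 2.3 Consistency

Nakai-Kasai and Tanaka (2022, Proposition 6) prove $v_{\mathcal A}(x^*)\to0$ for compact $\mathcal Q$ under their Assumptions 4 and 5:

- **(A)** Every expert has $x^*$ as an inducing point.
- **(B)** One can select an expert for each $N$ so that, for every $\rho>0$, its number of inputs in $B_\rho(x^*)$ tends to infinity.

Condition (B) cannot simply be deleted. Suppose that $k(x^*,x^*)=k(y,y)=1$ and $0<k(x^*,y)<1$, and that each of $N/2$ experts has one observation at $x^*$ and one at $y$. Every NPAE report is then $\beta_1f(x^*)+\beta_2f(y)$ plus independent noise, with fixed coefficients and $\beta_2\ne0$. Hence $v_{\mathcal A}(x^*)$ stays bounded away from zero, although half of the inputs equal $x^*$.

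## 3 NAE using random inducing points

### 3.1 Reformulation of NAE-IP

We first express weighted sums of observations through the experts' means.

**Proposition 1** *For $\phi\in\mathcal H$ and every expert $i$,*
$$\sum_{j\in J_i}\phi(x_j)z_j=\sigma^2\langle\phi,m_i\rangle+\sum_{j\in J_i}\phi(x_j)m_i(x_j),\tag{2}$$
$$\mathrm E\langle\phi,m_i\rangle^2\le\min\Big\{\|\phi\|^2,\ \sigma^{-2}\sum_{j\in J_i}\phi(x_j)^2\Big\}.\tag{3}$$

*Proof* Equation (1) gives $z_j=\sigma^2c_j+m_i(x_j)$ and $\langle\phi,m_i\rangle=\sum_{j\in J_i}c_j\phi(x_j)$, which proves (2). Let $S\phi=(\phi(x_j))_{j\in J_i}$, so that $K_{ii}=SS^*$. The variance in (3) equals $(S\phi)^{\rm T}(SS^*+\sigma^2I)^{-1}S\phi$. The bounds follow from $\|S^*(SS^*+\sigma^2I)^{-1}S\|\le1$ and $\|(SS^*+\sigma^2I)^{-1}\|\le\sigma^{-2}$. □

Integrals of the means can be estimated by sampling, with fixed inducing points serving as control variates.

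**Proposition 2** *Let $\bar X_i$ consist of a fixed finite set $Z_0$ and $M$ draws from a distribution $\pi_i$. Let $e_t\in k_t+\mathrm{span}\{k_u:u\in Z_0\}$ depend continuously on $t$. For finite signed measures $\xi_i\ll\pi_i$,*
$$\mathrm E_\pi\,d\Big(\sum_i\xi_i(m_i)\Big)^2\le\frac1M\sum_i\int\Big(\frac{d\xi_i}{d\pi_i}(t)\Big)^2\mathrm E\langle e_t,m_i\rangle^2\,d\pi_i(t).\tag{4}$$

*Proof* Assume that the right-hand side is finite. The difference $m_i(t)-\langle e_t,m_i\rangle$ lies in the span of the reports at $Z_0$. We may therefore replace $\sum_i\xi_i(m_i)$ by $U=\sum_i\int\langle e_t,m_i\rangle\,d\xi_i(t)$. If $t_{il}$ are the draws, then
$$\frac1M\sum_i\sum_{l=1}^M\frac{d\xi_i}{d\pi_i}(t_{il})\langle e_{t_{il}},m_i\rangle$$
belongs to $\mathcal S$. Conditionally on $z$, it has mean $U$ and independent summands. Bound their variances by their second moments and average over $z$. □

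We also need a dual description. The closed span of the variables $f(x)$ and $\epsilon_j$ is isometric to $\mathcal H\times\mathbb R^N$ with squared norm $\|g\|^2+\sigma^{-2}|a|^2$. Here $f(x)$ corresponds to $(k_x,0)$, and $\epsilon_j$ to $-\sigma^2$ times the $j$th coordinate vector of $\mathbb R^N$. The inner product of $(g,a)$ with $z_j$ is
$$b_j=g(x_j)-a_j.$$
Call $(g,a)$ *admissible* if it lies in the unit ball and is orthogonal to $\mathcal S$. Hilbert space duality gives
$$v_{\mathcal A}(x)=\max_{(g,a)\text{ admissible}}g(x)^2,\qquad v_{\rm full}(x)=\sup_{g\ne0}\frac{g(x)^2}{\|g\|^2+\sigma^{-2}\sum_jg(x_j)^2}.\tag{5}$$
Moreover, for every admissible pair and every $w\in\mathbb R^N$,
$$\Big|\sum_jw_jb_j\Big|\le d\Big(\sum_jw_jz_j\Big).\tag{6}$$
Let $G_i$ be the function (1) computed from $b$ in place of $z$. Orthogonality to $\mathcal S$ means that each $G_i$ vanishes on $\bar X_i$. Identity (2) holds for $(b,G_i)$, and (3) gives $\|G_i\|\le1$ for pairs in the unit ball.

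### 3.2 Consistency for every partition

In this subsection, $\mathcal Q$ is compact. Let $N_\rho$ be the total number of inputs in $B_\rho(x^*)$, and let
$$\eta(\rho)=\sup_{x\in\mathcal Q\cap B_\rho(x^*)}\|k_x-k_{x^*}\|^2,$$
which tends to zero with $\rho$. An average of $n$ observations in this ball predicts $f(x^*)$ with mean squared error at most $\eta(\rho)+\sigma^2/n$.

**Proposition 3** *Give each expert two inducing points: $x^*$ and one random input. The latter is drawn uniformly from all inputs with probability $1/2$, and uniformly from the expert's own inputs otherwise. For every partition and every $\rho$ with $N_\rho\ge1$,*
$$\mathrm E_\pi v_{\mathcal A}(x^*)\le2\Big(1+\frac{4\kappa}{\sigma^2}\Big)\Big\{\eta(\rho)+2\sigma^2\Big(\frac N{N_\rho^2}\Big)^{1/3}\Big\}.\tag{7}$$

*Proof* Since $v_{\mathcal A}\le\kappa$, we may assume $N_\rho\ge\sqrt N$. Fewer than $\sqrt N$ experts have more than $\sqrt N$ inputs. If these experts hold at least half of the inputs in the ball, one of them holds at least $N_\rho/(2\sqrt N)$. Its report at $x^*$ has error at most $\eta(\rho)+2\sigma^2\sqrt N/N_\rho$, which implies (7).

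Otherwise, let $\mathcal I$ be the set of experts with at most $\sqrt N$ inputs and at least one in the ball. Put $J=\bigcup_{i\in\mathcal I}J_i$. Then $\#\mathcal I\le N_\rho$, and $J$ indexes at least $N_\rho/2$ inputs in the ball. Set
$$\beta=(NN_\rho)^{-1/3}\le N^{-1/2},\qquad\tau^2=\sigma^2/\beta.$$
Let $(w_j)_{j\in J}$ be the GPR weights for $f(x^*)$ based on these inputs and noise variance $\tau^2$. By their optimality,
$$v_\tau:=\Big\|k_{x^*}-\sum_{j\in J}w_jk_{x_j}\Big\|^2+\tau^2|w|^2\le\eta(\rho)+\frac{2\tau^2}{N_\rho}.$$
The right-hand side is the expression in braces in (7). Since $\tau\ge\sigma$, the predictor $U=\sum_{j\in J}w_jz_j$ has error at most $v_\tau$.

The normal equations show that $\phi=\tau^{-2}(k_{x^*}-\sum_{j\in J}w_jk_{x_j})$ satisfies $\phi(x_j)=w_j$ for $j\in J$. Thus (2) gives
$$U=\sum_{i\in\mathcal I}\{\beta m_i(x^*)+\xi_i(m_i)\},\qquad\xi_i=\sum_{j\in J}(1_{j\in J_i}-\beta)w_j\delta_{x_j}.$$
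An expert $i\in\mathcal I$ draws each index with probability at least $1/(2N)$, and each of its own with probability at least $1/(2\sqrt N)$. Coinciding inputs can only decrease $\int(d\xi_i/d\pi_i)^2d\pi_i$, by the Cauchy–Schwarz inequality. Hence (3) and (4), with $e_t=k_t$, yield
$$\mathrm E_\pi d(U)^2\le2\kappa\big(\sqrt N+NN_\rho\beta^2\big)|w|^2\le\frac{4\kappa|w|^2}\beta\le\frac{4\kappa v_\tau}{\sigma^2}.$$
The result follows from $v_{\mathcal A}(x^*)\le2v_\tau+2d(U)^2$. □

**Corollary 4** *Consider any sequence of partitions.*

*(i) If $N_\rho/\sqrt N\to\infty$ for every $\rho>0$, then the scheme of Proposition 3 satisfies $\mathrm E_\pi v_{\mathcal A}(x^*)\to0$.*

*(ii) Suppose that this condition holds at every point of $\mathcal Q$. Replace the inducing point $x^*$ by a common finite subset of $\mathcal Q$ whose covering radius tends to zero, however slowly. Then $\mathrm E_\pi\sup_{x\in\mathcal Q}v_{\mathcal A}(x)\to0$.*

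*Proof* For (i), let $N\to\infty$ and then $\rho\to0$ in (7). For (ii), fix $x$ and apply (7), with radius $2\rho$, at a common inducing point $u\in B_\rho(x)$. Since
$$\big|v_{\mathcal A}(x)^{1/2}-v_{\mathcal A}(u)^{1/2}\big|\le\|k_x-k_u\|,$$
uniform continuity of $k$ gives convergence at $x$. The same inequality and a finite covering of $\mathcal Q$ give the assertion for the supremum. □

For i.i.d. inputs, the condition holds almost surely at every point of the support. Part (i) dispenses with (B), and part (ii) with both (A) and (B). The next result, which covers all Matérn functions, reaches the weakest possible condition.

**Proposition 5** *Suppose that $\mathcal H$ contains the restrictions to $\mathcal Q$ of all functions in $C_c^\infty(\mathbb R^D)$. Give each expert $x^*$ and one draw from a fixed distribution $\pi$ with support $\mathcal Q$. The following are equivalent:*

*(i) $N_\rho\to\infty$ for every $\rho>0$;*

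*(ii) $v_{\rm full}(x^*)\to0$;*

*(iii) the maximum of $\mathrm E_\pi v_{\mathcal A}(x^*)$ over all partitions tends to zero.*

*Proof* Clearly (iii) implies (ii). Choose $\phi\in\mathcal H$ with $1_{B_{\rho/2}(x^*)}\le\phi\le1_{B_\rho(x^*)}$. By (5), $v_{\rm full}(x^*)\ge(\|\phi\|^2+N_\rho/\sigma^2)^{-1}$, so (ii) implies (i).

Assume (i). The functions $k_\xi$ with $d\xi/d\pi$ bounded are dense in $\mathcal H$. Indeed, a function $g$ orthogonal to all of them satisfies $\int g^2d\pi=0$ and vanishes by continuity. Fix such a $\xi$ with $\|\phi-k_\xi\|\le\rho$.

Let $\mathcal I$ be the set of experts with an input in $B_{\rho/2}(x^*)$, and put
$$W=\sum_{i\in\mathcal I}\sum_{j\in J_i}\phi(x_j)\ge N_{\rho/2}\ge\#\mathcal I,\qquad U=\frac1W\sum_{i\in\mathcal I}\sum_{j\in J_i}\phi(x_j)z_j.$$
Then $\mathrm E(U-f(x^*))^2\le\eta(\rho)+\sigma^2/W$. In (2), replace $\langle\phi,m_i\rangle$ by $\xi(m_i)$ and $m_i(x_j)$ by $m_i(x^*)$. By (3),
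$$d(U)\le\sigma^2\rho+\eta(\rho)^{1/2}+d\Big(\frac{\sigma^2}W\sum_{i\in\mathcal I}\xi(m_i)\Big).$$
By (4), the last term has mean square at most $\sigma^4\kappa\sup(d\xi/d\pi)^2/W$. Let $N\to\infty$ and then $\rho\to0$. □

### 3.3 Efficiency for Matérn covariance functions

From now on, $\mathcal Q=\mathbb R^D$ and
$$k(x,x')=(2\pi)^{-D}\int e^{\mathrm i\omega^{\rm T}(x-x')}(1+|\omega|^2)^{-s}d\omega,\qquad s=\nu+\frac D2,\quad\nu>0.$$
Other amplitudes and length scales reduce to this case by linear changes of variables. Define the bandwidth
$$h=(\sigma^2/N)^{1/(2s)}.$$
Our assumption concerns only the pooled inputs.

**Assumption 6** For fixed $\lambda\ge1$ and $\rho_0>0$, each cube $x^*+h(j+[0,1)^D)$, $j\in\mathbb Z^D$, contains at most $\lambda Nh^D$ inputs. Each such cube inside $B_{\rho_0}(x^*)$ contains at least $Nh^D/\lambda$ inputs.

For example, take i.i.d. inputs with a bounded, compactly supported density that is bounded away from zero near $x^*$. Since $Nh^D$ is a positive power of $N$, Chernoff's bound and the Borel–Cantelli lemma give Assumption 6 almost surely for large $N$.

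Define
$$r=\lfloor2\nu+D/2\rfloor+1,\qquad\Omega=\{u\in\mathbb Z_{\ge0}^D:u_1+\dots+u_D<r\}.$$
The stencil $\Omega$ contains $0$ and is unisolvent for polynomials of degree less than $r$. Let $P_u$, $u\in\Omega$, be its Lagrange polynomials. Fix $\alpha\le r$ with
$$2s-D/2<\alpha<2s-D/4.\tag{8}$$
Then $\alpha>r-1$ and $r>\max\{s,2\nu\}$.

It is convenient to work with the rescaled process $h^{-\nu}f(x^*+h\,\cdot)$, for $h\le1$. This multiplies both errors by $h^{-2\nu}$, moves the test point to $0$, and changes the noise variance to $\varsigma^2=Nh^D$. In the proofs, the other symbols refer to the rescaled objects unless stated otherwise. In particular,
$$\|g\|^2=(2\pi)^{-D}\int(h^2+|\omega|^2)^s|\hat g(\omega)|^2d\omega.$$
Let $\Lambda$ be the Fourier multiplier $(h^2+|\omega|^2)^s$, so that $\langle\phi,g\rangle=\int g\,\Lambda\phi\,dt$ for $\phi\in C_c^\infty$. Put
$$\mu_i=\varsigma^{-2}\sum_{j\in J_i}\delta_{x_j},\qquad\mu=\sum_i\mu_i,$$
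and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. Vectors in $\mathbb R^N$ are integrated index by index; for example, $\|a\|_\mu=|a|/\varsigma$. Unit lattice cubes have $\mu$-mass at most $\lambda$, and those in $B_{\rho_0/h}$ have mass at least $1/\lambda$. Constants never depend on $h$, the partition, or the inputs beyond $\lambda$ and $\rho_0$.

**Proposition 7** *Under Assumption 6, the following estimates hold in the rescaled model.*

*(a) If $\xi$ has total variation $\lesssim1$, is supported in a ball of radius $\ell$, and annihilates polynomials of degree less than $r$, then $\|k_\xi\|\lesssim\ell^\nu$ and $\sup|k_\xi|\lesssim\ell^{2\nu}$.*

*(b) The function $e_t=k_t-\sum_{u\in\Omega}P_u(t)k_u$ satisfies $\|e_t\|+\|e_t\|_\mu\lesssim\langle t\rangle^\alpha$. Consequently, $|g(t)|\lesssim\langle t\rangle^\alpha(\|g\|+\max_\Omega|g|)$ for $g\in\mathcal H$.*

*(c) For $\phi\in C_c^\infty$, one has $|\Lambda\phi(t)|\le C_\phi\langle t\rangle^{-D-2s}$. Derivatives of $k_0$ of order $n>2\nu$ are bounded by $C_n|t|^{2\nu-n}$.*

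*(d) There is a constant $L_0$ such that $|g(y)|\lesssim\|g\|+\|g1_{B_{L_0}(y)}\|_\mu$ whenever $|y|+L_0\le\rho_0/h$.*

*Proof* (a) Taylor's formula gives $|\hat\xi(\omega)|\lesssim\min\{1,(\ell|\omega|)^r\}$. Integrate this bound and its square against $|\omega|^{-2s}$.

(b) Let $\xi=\delta_t-\sum_uP_u(t)\delta_u$. The Taylor remainder of $e^{\mathrm ix}$ after degree $r-1$ is at most $2\min\{|x|^{r-1},|x|^r\}\le2|x|^\alpha$. Also $|P_u(t)|\lesssim\langle t\rangle^{r-1}$. Therefore
$$|\hat e_t(\omega)|\le|\hat\xi(\omega)||\omega|^{-2s}\lesssim\langle t\rangle^\alpha\min\{1,|\omega|^\alpha\}|\omega|^{-2s}.$$
Since $s>D/2$, Sobolev embedding summed over the unit cubes gives
$$\|e_t\|^2+\|e_t\|_\mu^2\lesssim\int\langle\omega\rangle^{2s}|\hat e_t|^2d\omega\lesssim\langle t\rangle^{2\alpha}.$$
The integral converges at the origin by the first inequality in (8).

(c) For $t\ne0$, consider the Bessel kernels
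$$F_\zeta(t)=\frac1{\Gamma(\zeta)}\int_0^\infty\tau^{\zeta-1}e^{-h^2\tau}(4\pi\tau)^{-D/2}e^{-|t|^2/(4\tau)}d\tau.\tag{9}$$
For $\operatorname{Re}\zeta>0$, convolution with $F_\zeta$ is the multiplier $(h^2+|\omega|^2)^{-\zeta}$. Thus $k_0=F_s$, and differentiation under the integral gives the derivative bounds. Analytic continuation in $\zeta$ gives $\Lambda\phi=F_{-s}*\phi$ outside the support of $\phi$, where $|F_{-s}(t)|\lesssim|t|^{-D-2s}$. Finally, $\Lambda\phi$ is uniformly bounded by Fourier inversion.

(d) Each lattice cube in $B_{L_0}(y)$ contains an input at which $g^2\le\lambda\|g1_{B_{L_0}(y)}\|_\mu^2$. For $u\in\Omega$, choose such an input $y_u$ in the cube containing $y+Ku$, with $K$ a large constant and $L_0=Kr+\sqrt D$. The points $(y_u-y)/K$ are within $\sqrt D/K$ of the points $u$, so their Lagrange polynomials exist and have uniformly bounded coefficients. Apply (a) to the interpolation error at $y$. □

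Fix $\theta\in C_c^\infty(B_1)$ with $0\le\theta\le1$, $\theta(0)=1$ and $\hat\theta\ge0$. A normalized autocorrelation of a nonnegative bump has these properties. Using (d) and the test function $\theta$ in (5), we obtain in the original units
$$v_{\rm full}(x^*)\asymp h^{2\nu}\asymp N^{-2\nu/(2\nu+D)}.\tag{10}$$

Define the even function $\varphi\in C_c^\infty(B_r)$ by $1-\hat\varphi=(1-\hat\theta/\hat\theta(0))^r$, and put $\varphi_\ell=\ell^{-D}\varphi(\cdot/\ell)$. Since $0\le1-\hat\varphi\le\min\{1,C|\omega|^r\}$, the remainder $\tilde g=g-g*\varphi_\ell$ satisfies
$$\|\tilde g\|\le\|g\|,\qquad\|\tilde g\|_{L^2}\lesssim\ell^s\|g\|,\qquad\sup|\tilde g|\lesssim\ell^\nu\|g\|.\tag{11}$$

The next proposition says that finitely many smooth local averages carry almost all the information about $f(0)$.

**Proposition 8** *Under Assumption 6, for each $\varepsilon\in(0,1)$ there are finitely many $\phi_l\in C_c^\infty$ and constants $C,h_0>0$, depending only on $\varepsilon,\nu,D,\lambda,\rho_0$, with the following property. If $h\le h_0$, $\|g\|^2+\|a\|_\mu^2\le1$, $b_j=g(x_j)-a_j$ and $\Delta=\max_l|\int\phi_lb\,d\mu|$, then*
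$$g(0)^2\le(1+\varepsilon+C\Delta^2)v_{\rm full}(0),\qquad|g(t)|\le C(1+\Delta)\langle t\rangle^\alpha.\tag{12}$$

*Proof* Let $L\ge\max\{L_0,r\}$, and let $h$ be so small that $3hL\le\min\{1,\rho_0\}$. Choose a smooth $\chi$ with $1_{B_{3L}}\le\chi\le1_{B_{4L}}$, and put $T^2=\int\chi g^2d\mu$.

*Step 1: localization.* We show that, for large $L$ and every $g\in\mathcal H$,
$$g(0)^2\le(1+\varepsilon/3)\,v_{\rm full}(0)\,(\|g\|^2+T^2).\tag{13}$$
Normalize so that $\|g\|^2+T^2=1$. By Proposition 7(d), $|g|\lesssim1$ on $B_{2L}$, uniformly in $L$. Put $\theta_L=\theta(\cdot/L)$ and split $g=g*\varphi_\ell+\tilde g$, where $\ell=L/K$ and $K\ge r$.

Since $\hat\theta\ge0$ and $\theta(0)=1$, multiplication by $\theta_L$ is an average of frequency shifts by $\omega'/L$, where $\omega'$ has a fixed distribution with all moments finite. For any $\delta>0$,
$$(h^2+|\omega+\omega'/L|^2)^{s/2}\le(1+\delta)(h^2+|\omega|^2)^{s/2}+C_\delta|\omega'/L|^s.$$
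Minkowski's inequality and (11) give
$$\|\theta_L\tilde g\|\le(1+\delta)\|\tilde g\|+C_\delta L^{-s}\|\tilde g\|_{L^2}\le(1+\delta+C'_\delta K^{-s})\|g\|.$$

The function $y\mapsto\theta(y)(g*\varphi_\ell)(Ly)$ is supported in $B_1$, and its derivatives up to order $r$ are bounded by $C_K$. Scaling and $hL\le1$ therefore give $\|\theta_L(g*\varphi_\ell)\|\le C'_KL^{-\nu}$.

Choose $\delta$, then $K$, then $L$ so that $\|\theta_Lg\|^2\le\|g\|^2+\varepsilon/3$. As $\|\theta_Lg\|_\mu\le T$, inserting $\theta_Lg$ in the second formula of (5) proves (13).

*Step 2: control of $T$.* Fix this $L$ and return to the pair $(g,a)$ of the statement. Proposition 7(b) and (d) give
$$|g(t)|\le C(1+T)\langle t\rangle^\alpha.\tag{14}$$
By (11) and (14), for $y,y'$ in the closure of $B_{4L}$ and $0<\ell\le1$,
$$|g(y)-g(y')|\le C\ell^\nu+C(1+T)|y-y'|/\ell.$$
Given a new $\delta>0$, we can thus write $\chi=\sum_l\phi_l$ with finitely many smooth $\phi_l\ge0$, chosen independently of $g$, such that $g$ oscillates by at most $\delta(1+T)$ on each support. Replace $g$ by one of its values on each support, and use $\int\chi|b|\,d\mu\le C(1+T)$. This yields
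$$T^2=\int\chi ga\,d\mu+\int\chi gb\,d\mu\le T\|a\|_\mu+C_\delta(1+T)\Delta+C\delta(1+T)^2,$$
where $C$ does not depend on $\delta$. Young's inequality gives
$$T^2\le\|a\|_\mu^2+C'\delta(1+T^2)+C'_\delta\Delta^2.$$
For small $\delta$, it follows that $T^2\le\|a\|_\mu^2+\varepsilon/3+C\Delta^2$. Substitution in (13) and (14) proves (12). □

We can now prove the main result.

**Proposition 9** *Give expert $i$ the inducing points*
$$\bar X_i=x^*+h\big(\Omega\cup\{t_{i1},\dots,t_{iM}\}\big),$$
*where the $t_{il}$ are independent with density $\pi(t)\propto\langle t\rangle^{-3D/2}$. For every $\varepsilon>0$, there are $C_\varepsilon,h_\varepsilon>0$, depending only on $\varepsilon,\nu,D,\lambda,\rho_0$, such that*
$$\mathrm E_\pi v_{\mathcal A}(x^*)\le\Big(1+\varepsilon+\frac{C_\varepsilon}M\Big)v_{\rm full}(x^*)\tag{15}$$
*for all $h\le h_\varepsilon$, all $M\ge1$, all inputs satisfying Assumption 6, and all partitions into any number of experts.*

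*Proof* We may assume $\varepsilon<1$. Take the functions $\phi_l$ of Proposition 8 for $\varepsilon/2$, and put $U_l=\int\phi_lz\,d\mu$. By (5), (6) and (12), every realization of the inducing points satisfies
$$v_{\mathcal A}(0)\le\Big(1+\frac\varepsilon2+C\sum_ld(U_l)^2\Big)v_{\rm full}(0).\tag{16}$$
Dividing (2) by $\varsigma^2$ and summing over the experts gives
$$U_l=\sum_i\Big(\int m_i\,\Lambda\phi_l\,dt+\int\phi_lm_i\,d\mu_i\Big).\tag{17}$$
In the second integral, replace $m_i$ by $m_i*\varphi_\ell$, with $\ell\le1$. By (11), the functional $g\mapsto(g-g*\varphi_\ell)(y)$ has norm $\lesssim\ell^\nu$. Hence, by (3), the total change in (17) has root mean square at most
$$C\ell^\nu\sum_i\int|\phi_l|\,d\mu_i\le C'\ell^\nu.$$

The modified sum is $\sum_i\xi_i(m_i)$, where $\xi_i$ has Lebesgue density $\Lambda\phi_l+(\phi_l\mu_i)*\varphi_\ell$. The second summand is supported in a fixed ball and bounded by $C\ell^{-D}$. By Proposition 7(c), the whole density is therefore at most $C_\ell\langle t\rangle^{-D-2s}$ in absolute value, uniformly in $i$.

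Take $e_t$ from Proposition 7(b). The second bound in (3) gives an estimate that does not involve the partition:
$$\sum_i\mathrm E\langle e_t,m_i\rangle^2\le\sum_i\int e_t^2\,d\mu_i=\|e_t\|_\mu^2\lesssim\langle t\rangle^{2\alpha}.$$
Proposition 2 now yields
$$\mathrm E_\pi d(U_l)^2\le C\ell^{2\nu}+\frac{C'_\ell}M\int\langle t\rangle^{2\alpha-4s-D/2}dt.$$
The integral is finite by the second inequality in (8). Choose $\ell$ small in terms of $\varepsilon$ and take expectations in (16). □

**Corollary 10** *In Proposition 9, the following statements hold uniformly over partitions as $N\to\infty$.*

*(i) For $M=1$, one has $\mathrm E_\pi v_{\mathcal A}(x^*)\asymp N^{-2\nu/(2\nu+D)}$.*

*(ii) If $M\to\infty$, however slowly, then $\mathrm E_\pi v_{\mathcal A}(x^*)/v_{\rm full}(x^*)\to1$. Moreover, the expected Kullback–Leibler divergence $\mathrm{KL}(\text{full}\,\|\,\text{NAE-IP})$ between the posteriors of $f(x^*)$ tends to zero.*

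*Proof* The error statements follow from (10), (15) and $v_{\mathcal A}\ge v_{\rm full}$. By orthogonality, the posterior means have mean squared difference $v_{\mathcal A}-v_{\rm full}$. The divergence, averaged over $z$, is therefore $\frac12\log(v_{\mathcal A}/v_{\rm full})\le\frac12(v_{\mathcal A}/v_{\rm full}-1)$. □

### 3.4 Deterministic inducing points

When $s$ is an integer, $\Lambda$ is a differential operator, and its locality makes sampling unnecessary.

**Proposition 11** *Let $s$ be an integer. For every $\varepsilon>0$, there is a finite set $Z$, depending only on $\varepsilon,\nu,D,\lambda,\rho_0$, such that the choice $\bar X_i=x^*+hZ$ gives*
$$v_{\mathcal A}(x^*)\le(1+\varepsilon)v_{\rm full}(x^*)$$
*for all large $N$, all inputs satisfying Assumption 6, and all partitions.*

*Proof* Assume $\varepsilon<1$. Take the $\phi_l$ of Proposition 8 for $\varepsilon/2$, with supports in a ball $B_{L'}$. Fix an integer $r'>2\nu+\alpha+D$ and, for small $\ell>0$, put
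$$Z=\Omega\cup(\ell\mathbb Z^D\cap B_{L'+1}).$$
The constants below do not depend on $\ell$.

For $t\in B_{L'}$, polynomial interpolation on nearby grid points gives a measure $\xi_t$, equal to $\delta_t$ minus a measure on $Z$, that annihilates polynomials of degree less than $r'$. Its total variation is bounded, and its support lies within $C\ell$ of $t$. Use Proposition 7(a) for $|y-t|\le1$, and Taylor's formula with Proposition 7(c) for $|y-t|>1$. This gives
$$\|k_{\xi_t}\|\le C\ell^\nu,\qquad|k_{\xi_t}(y)|\le C\ell^{2\nu}\langle y\rangle^{2\nu-r'}.$$

Let $(g,a)$ be admissible, and write $G_i=\sum_{j\in J_i}c_jk_{x_j}$ as in Sect. 3.1. Since $G_i$ vanishes on $Z$ and $\|G_i\|\le1$, we have $|G_i(t)|=|\xi_t(G_i)|\le C\ell^\nu$ on $B_{L'}$. By (12) and Proposition 7(b), for $j\in J_i$,
$$\varsigma^2|c_j|=|g(x_j)-a_j-G_i(x_j)|\le|a_j|+C(1+\Delta)\langle x_j\rangle^\alpha.$$
The choice of $r'$, the upper bound on cube masses, and $\|a\|_\mu\le1$ then give, for $t\in B_{L'}$,
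$$\Big|\sum_iG_i(t)\Big|=\Big|\sum_jc_jk_{\xi_t}(x_j)\Big|\le C\ell^{2\nu}(1+\Delta).$$

Because $s$ is an integer, $\Lambda\phi_l$ is supported in $B_{L'}$. Identity (17), with $(b,G_i)$ in place of $(z,m_i)$, therefore gives $\Delta\le C\ell^\nu(1+\Delta)$. For small $\ell$, we obtain $\Delta\le2C\ell^\nu$, and the result follows from (5) and (12). □

For every other smoothness, a bounded set loses a power of $N$.

**Proposition 12** *Let $s$ be a non-integer. There are constants $\lambda,c,A>0$ with the following property. For all large $N$ and every set $Z\subset\mathbb R^D$ of $q\ge1$ points, there are inputs satisfying Assumption 6 with $\rho_0=1/2$, and a partition, such that*
$$v_{\mathcal A}(x^*)\ge c\,q^{-A}N^{\nu^2/(s(s+\nu))}\,v_{\rm full}(x^*)\tag{18}$$
*whenever all inducing points belong to $Z$.*

*Proof* We use the original units, with $x^*=0$ and $\Lambda$ the multiplier $(1+|\omega|^2)^s$. Put $R=N^{-1/(2s+2\nu)}$, and let $n\asymp R^{-2s}$ be the $D$th power of an integer. Then
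$$nh^D\asymp(R/h)^{2\nu}\asymp N^{\nu^2/(s(s+\nu))}.\tag{19}$$
We may assume $q\le nh^D$. Otherwise (18), with $A\ge1$ and $c$ small, follows from $v_{\mathcal A}\ge v_{\rm full}$. Add $R\Omega$ to $Z$ and give every expert all of $Z$. This only decreases $v_{\mathcal A}$ and changes $q$ by a bounded factor. We write $\lessapprox$ for inequality up to a constant times a fixed power of $q$.

*Step 1: a function that is invisible on $Z$.* Choose a ball $B_\ell(t_0)\subset B_R$ disjoint from $Z$, with $\ell\asymp Rq^{-1/D}$. Put
$$\psi=\theta((\cdot-t_0)/\ell),\qquad\gamma=R^{2s}\Lambda\psi.$$
Then $\int\gamma k_u\,dt=R^{2s}\psi(u)=0$ for $u\in Z$. We also have
$$|\gamma(t)|\lessapprox\langle t/R\rangle^{-D-2s},\qquad\|\gamma\|\lessapprox R^{-\nu},\qquad|\gamma(0)|\gtrsim1/q.\tag{20}$$
The first two bounds follow by scaling, using Proposition 7(c) with $\ell$ in place of $h$. For the third, $\gamma(0)=R^{2s}\int F_{-s}\psi\,dt$, with $h=1$ in (9). Since $s$ is not an integer, $F_{-s}$ has constant sign and $|F_{-s}(t)|\gtrsim|t|^{-D-2s}$ for $0<|t|\le1$.

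*Step 2: discretization.* Divide $[-\frac12,\frac12)^D$ into $n$ congruent cubic cells. Consider the finite measure that equals $dt$ on this cube and $|\gamma|\,dt$ outside it. Its exterior mass is $\lessapprox R^{D+2s}$. Let $\tilde\gamma$ equal $\gamma$ on the cube and $\operatorname{sign}\gamma$ outside.

Richter's theorem (Richter 1957; see also Bayer and Teichmann 2006) states that the integrals of $n'$ integrable functions under a positive measure are reproduced by a positive measure with at most $n'$ atoms. Apply it to the indicators of the cells and of the exterior, and to $\tilde\gamma k_u$ for $u\in Z$. We obtain a set $Y$ of at most $n+q+1$ atoms with masses $w_y$. Put
$$c_y=w_y\tilde\gamma(y),\qquad G=\sum_{y\in Y}c_yk_y.$$
Then $G$ vanishes on $Z$. Every cell contains an atom, so all but $\mathcal O(q)$ atoms are alone in a cell and satisfy $c_y=\gamma(y)/n$. The remaining atoms satisfy $|c_y-\gamma(y)/n|\lessapprox1/n$.

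Let $V=\mathrm{span}\{k_u:u\in Z\}$. The bound on $\|e_t\|$ in Proposition 7(b), which does not involve the inputs, gives at scale $R$
$$\mathrm{dist}(k_y,V)\lesssim\min\{1,R^\nu\langle y/R\rangle^\alpha\}.$$
Since $G\perp V$, the cells have side $\lesssim R$, and $\alpha<2s$, we get
$$\|G\|\le\sum_y|c_y|\,\mathrm{dist}(k_y,V)\lessapprox R^\nu\int\langle t/R\rangle^{\alpha-D-2s}dt+R^{D+2s}\lesssim R^{\nu+D}.$$

*Step 3: the experts.* Let each of $p=\lfloor N/\#Y\rfloor\asymp N/n$ experts have the inputs $Y$. Define
$$g=G+\sigma^2\gamma/n,\qquad a_y=\sigma^2(\gamma(y)/n-c_y)$$
on each copy of $Y$. Then $b_y=G(y)+\sigma^2c_y$, so $G_i=G$ for each of these experts. Their contribution to $|a|^2$ is $\lessapprox p/n^2\asymp R^{2\nu+2D}$.

Give any leftover inputs to one more expert, place them in distinct distant lattice cubes, and set $a_j=g(x_j)$ there. This expert has $G_i=0$. Its contribution to $|a|^2$ can be made arbitrarily small, because $g$ vanishes at infinity. Assumption 6 holds with a fixed $\lambda$, since $nh^D\to\infty$ and $q\lesssim nh^D$.

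The pair $(g,a)$ is orthogonal to $\mathcal S$. By (20) and $2s-\nu=\nu+D$, its norm is $\lessapprox R^{\nu+D}$. Since $G(0)=0$, we also have $|g(0)|\gtrsim R^{2s}/q$. Normalizing the pair in (5) gives $v_{\mathcal A}(0)\gtrsim q^{-A}R^{2\nu}$. Equations (10) and (19) complete the proof. □

For half-integer smoothness, such as Matérn-5/2, a bounded deterministic set thus suffices exactly in odd dimensions. In Proposition 12, the inputs depend on $Z$ and some may lie far from $x^*$. The result concerns sets chosen without knowledge of the inputs, as in Proposition 11, and does not cover sets adapted to them.

### 3.5 Time complexity

With $p$ experts of equal size and $n_u$ inducing points each, NAE-IP takes $\mathcal O(N^3/p^2)$ time for the local factorizations and $\mathcal O(n_uN^2+n_u^3p^3)$ time per test point. Propositions 3 and 5 use $n_u=2$, and Proposition 9 uses $n_u=\binom{r-1+D}{D}+M$. For fixed $\nu$, $D$ and $M$, the cost has the same order in $N$ and $p$ as that of NPAE. The stencil size does, however, grow quickly with $D$.

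## 4 Conclusion

Random inducing points free the guarantees of NAE-IP from assumptions on the partition. One random point per expert gives consistency under conditions on the pooled inputs alone. For Matérn covariance functions, a bounded number of points gives the accuracy of full GPR up to any prescribed factor greater than one. A bounded deterministic set does the same precisely when $\nu+D/2$ is an integer.

As in the earlier consistency theorem, errors are averaged over a correctly specified prior. Efficiency at boundary points, estimated hyperparameters, and the exact number of deterministic points needed in the non-integer case are left for future work.
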